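# The Exact Convergence Rate of the Kernel Trace Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel trace distance compares two probability measures through the Schatten 1-norm of the difference of their kernel covariance operators. Castellanos, Korba, Mozharovskyi and Janati bounded the distance from a measure to its empirical version by $n^{-1/2+1/(2\alpha)}$ when the eigenvalues decay like $i^{-\alpha}$, and by $n^{-1/2}(\log n)^{3/2}$ when they decay exponentially. We determine the order of this distance for every kernel, measure and sample size. It is an integral, over scales, of a penalised kernel PCA error with a truncated quartic loss. The two rates above improve to $n^{-\min(1/2,\,1-1/\alpha)}$, with a logarithm at $\alpha=2$, and to $n^{-1/2}$. The new rates are minimax optimal. We also show that the eigenvalues alone do not determine the rate, and we find the best and worst rates that each spectrum allows. For Gaussian, Laplacian and Matérn kernels we obtain explicit formulas, valid for all measures on $\mathbb R^d$.

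## 1 INTRODUCTION

A statistical distance is usually evaluated on samples, so its usefulness depends on how fast an empirical measure $\mu_n$ approaches the underlying law $\mu$. The Maximum Mean Discrepancy (MMD) converges at rate $n^{-1/2}$, whereas the Wasserstein distance typically converges at rate $n^{-1/d}$. Castellanos et al. (2025) proposed the kernel trace distance $d_{KT}$, which lies between an MMD and a Wasserstein distance. Their main theorem bounds $d_{KT}(\mu,\mu_n)$ under decay conditions on the eigenvalues of the kernel covariance operator. They leave open a better dependence on the decay exponent, as well as minimax lower bounds.

Behind these problems lies a more general one: *which property of the kernel and the measure decides the rate?* We show that the answer is how well the feature vectors can be reconstructed from low-dimensional subspaces. The eigenvalues measure this with a square loss. The trace distance measures it with a truncated quartic loss, at all truncation levels together.

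**Related works.** The closest result is the theorem of Castellanos et al. (2025), and we know of no later improvement of it. Sharp dimension-free bounds for sample covariance operators mostly concern the operator norm (Koltchinskii and Lounici, 2017), the Hilbert–Schmidt norm (Puchkin et al., 2023) or the norms in between (Koltchinskii, 2024), under Gaussian or light-tail assumptions. Minimax lower bounds for estimating Hilbertian kernel discrepancies are given by Cribeiro-Ramallo et al. (2026).

For orthogonal features, $d_{KT}$ is the $\ell_1$ distance between discrete laws, whose rate is known (Berend and Kontorovich, 2013). Our spectral upper bound has the same form. The dyadic sums of Section 4 are familiar from upper bounds on Wasserstein distances (Fournier and Guillin, 2015).

The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991; Haagerup and Musat, 2007) and Rosenthal inequality (Junge and Xu, 2008) express Schatten norms of random sums as infima over all operator-valued decompositions of the summands. Pisier (2011) describes related functionals through projections. Our Lemma A.1 is a dual inequality of this family, and we do not claim it as new. The new step is to evaluate the resulting variational problem for rank-one summands.

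**Contributions.**

(i) We bound $\mathbb E\,d_{KT}(\mu,\mu_n)$ above and below by the same deterministic quantity, with no assumption on the spectrum (Theorem 3.1).

(ii) We find the largest and smallest rates compatible with a given spectrum (Theorem 3.2). This improves both rates of Castellanos et al. (2025), for all values of the decay parameters.

(iii) We prove that the empirical operator is locally minimax, for every fixed normalised kernel and around every nondegenerate measure (Theorem 3.5).

(iv) We compute the rate for the usual kernels on $\mathbb R^d$ (Theorem 4.1).

**Organisation of the paper.** Section 2 gives the background and defines the quantity that governs the rate. Section 3 states the general results, and Section 4 applies them to specific kernels. Full proofs are in Appendix A.

## 2 Multiscale Reconstruction Error

Let $k$ be a positive semi-definite kernel on $\mathcal X$, with real reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\varphi(x)=k(x,\cdot)$. The following is assumed throughout.

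**Assumption 0.** The space $\mathcal X$ is second countable, $k$ is continuous, and $\mu$ is a Borel probability measure with $\int k(x,x)\,d\mu(x)<\infty$.

### 2.1 Background

**RKHS density operators.** Write $\rho(x)=\varphi(x)\varphi(x)^*$ and $\Sigma_\mu=\int\rho\,d\mu$. With $\|\cdot\|_p$ denoting the Schatten norms,
$$d_{KT}(\mu,\nu)=\|\Sigma_\mu-\Sigma_\nu\|_1 .$$
Let $\mu_n$ be the empirical measure of independent draws $X_1,\dots,X_n$ from $\mu$. We abbreviate $\Sigma=\Sigma_\mu$, $\Sigma_n=\Sigma_{\mu_n}$ and $\Delta=\Sigma_n-\Sigma$, and we study
$$r_n(\mu)=\mathbb E\,d_{KT}(\mu,\mu_n)=\mathbb E\|\Delta\|_1 .$$
For a function $f$ on $\mathcal X$, $\mathbb Ef$ means $\int f\,d\mu$. Most statements use the usual normalisation.

**Assumption 1.** $k(x,x)=1$ for all $x\in\mathcal X$.

Under this assumption we set $\theta=1-\|\Sigma\|_2^2=\mathbb E\|\rho-\Sigma\|_2^2$. This number vanishes only when $\rho$ is almost surely constant, in which case $r_n(\mu)=0$.

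**Eigenvalue decay.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. They need not be simple. The two standard decay conditions are
$$\underline A\,i^{-\alpha}\le\lambda_i\le\bar A\,i^{-\alpha}\qquad(\alpha>1),\tag{P}$$
$$\underline B\,e^{-\tau i}\le\lambda_i\le\bar B\,e^{-\tau i}\qquad(\tau>0),\tag{E}$$
with positive constants. Either one bounds $\theta$ from below, since $\theta\ge1-\lambda_1\ge\lambda_2$.

### 2.2 Definition

For a finite-dimensional subspace $V\subset\mathcal H$, let $T_V(x)=\operatorname{dist}(\varphi(x),V)^2$. Kernel PCA minimises the mean of $T_V$:
$$R_m(\mu):=\min_{\dim V\le m}\mathbb E\,T_V=\sum_{i>m}\lambda_i .$$
We use instead the loss $h(T_V/s)$, where $h(t)=\min(1,t)^2$ and $s>0$ is a scale. Note that
$$\int_0^\infty h(t/s)\,ds=2t,\qquad h(ct)\le c^2h(t)\quad\text{for }c\ge1.\tag{1}$$

**Definition 2.1.** The ***multiscale reconstruction error*** of $\mu$ is
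$$\Gamma_n(\mu)=\int_0^\infty F_n(s)\,ds,\qquad F_n(s)=\inf_V\Big\{\frac{\dim V}{n}+\mathbb E\,h(T_V/s)\Big\}.$$

The subspace is chosen separately at each scale. The function $F_n$ is nonincreasing, and the choice $V=\{0\}$ gives $\Gamma_n(\mu)\le2\operatorname{Tr}\Sigma$. Since $\mathcal H$ is separable, the infimum can be restricted to a fixed countable family of subspaces.

## 3 Statistical Properties

### 3.1 Convergence rate

**Theorem 3.1.** *For every $n\ge1$,*
$$\frac{\Gamma_n(\mu)}{300}-\frac{\operatorname{Tr}\Sigma}{5\sqrt n}\ \le\ \mathbb E\,d_{KT}(\mu,\mu_n)\ \le\ 10\,\Gamma_n(\mu).$$
*Under Assumption 1,*
$$\frac{\theta}{600}\,\Gamma_n(\mu)\ \le\ \mathbb E\,d_{KT}(\mu,\mu_n)\ \le\ 10\,\Gamma_n(\mu),$$
*and $|d_{KT}(\mu,\mu_n)-r_n(\mu)|\le\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$.*

The first statement allows unbounded kernels. With the linear kernel, it covers the uncentred sample covariance of any square-integrable random vector in a separable Hilbert space.

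*Sketch of proof.* For the upper bound, we expand $\rho(x)$ along the subspaces chosen at dyadic scales, and stop at a scale that depends on $x$. Each increment has an empirical error of low rank, which is controlled by its Hilbert–Schmidt norm.

For the lower bound, we test a symmetrised version of $\Delta$ against a product of unitary operators, one per observation. This bounds $r_n(\mu)$ below by the value of a convex program. The Lagrange multiplier of that program is a positive operator, and its spectral subspaces are good choices of $V$ at all scales. See Appendix A.1.

### 3.2 Rates from the spectrum

Define
$$\underline\Lambda_n=\sum_i\lambda_i\min\big(1,\sqrt{i/n}\big),\qquad\overline\Lambda_n=\sum_i\min\big(\lambda_i,\sqrt{\lambda_i/n}\big).$$

**Theorem 3.2.** *Suppose Assumption 1 holds.*

(i) *For every $n$, $\ \frac{\theta}{140}\,\underline\Lambda_n\le r_n(\mu)\le2\,\overline\Lambda_n$.*

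(ii) *If $(\mathbb E\,e_i^4)^{1/2}\le\kappa\lambda_i$ for all $i$, then $r_n(\mu)\le80\kappa\,\underline\Lambda_n$.*

(iii) *Let $(\lambda_i)_{i\ge1}$ be any positive nonincreasing sequence with sum one. There are two pairs $(k,\mu)$ with this spectrum, both with normalised strictly positive definite kernels, such that for all $n$ the first has $r_n(\mu)\le80\,\underline\Lambda_n$ and the second has $r_n(\mu)\ge\frac{3\theta}{32}\,\overline\Lambda_n$.*

The proof is in Appendix A.2. Evaluating the two sums gives the comparison with the earlier theorem.

**Corollary 3.3.** *Under Assumption 1, $r_n(\mu)$ satisfies the following bounds for $n\ge2$, up to constants depending only on the parameters in (P) or (E). Every entry in the last two columns is attained.*

| Decay | Castellanos et al. (2025) | Upper bound | Lower bound |
|---|---|---|---|
| (P), $1<\alpha<3/2$ | $n^{-1/2+1/(2\alpha)}$ | $n^{-1+1/\alpha}$ | $n^{1-\alpha}$ |
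| (P), $\alpha=3/2$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/2}\log n$ |
| (P), $3/2<\alpha<2$ | $n^{-1/2+1/(2\alpha)}$ | $n^{-1+1/\alpha}$ | $n^{-1/2}$ |
| (P), $\alpha=2$ | $n^{-1/4}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| (P), $\alpha>2$ | $n^{-1/2+1/(2\alpha)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| (E) | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The earlier bounds are stated in probability, and our upper bounds hold in that sense too by Markov's inequality. For $\alpha<2$ the exponent is doubled. For $\alpha>2$ the trace distance converges as fast as the MMD.

Castellanos et al. (2025) also consider the Kernel Bures distance, given by $d_{KBW}(\mu,\nu)^2=2-2\|\Sigma_\mu^{1/2}\Sigma_\nu^{1/2}\|_1$. They obtain the rates $n^{-1/4+1/(4\alpha)}$ under (P) and $n^{-1/4}(\log n)^{3/4}$ under (E). Both exponents of $n$ can be doubled.

**Proposition 3.4.** *Under Assumption 1, $\mathbb E\,d_{KBW}(\mu,\mu_n)^2\le\sum_i\min(2\lambda_i,1/n)$. Hence $\mathbb E\,d_{KBW}(\mu,\mu_n)$ is $O(n^{-1/2+1/(2\alpha)})$ under (P) and $O(\sqrt{\log n/n})$ under (E).*

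### 3.3 Minimax optimality

We now ask whether another estimator of the density operator can do better, with the kernel held fixed. Let $\mathcal N_n(\mu)$ be the set of probability measures $\nu$ that have the same support as $\mu$ and satisfy
$$\nu\ge\mu/2,\qquad\Gamma_n(\nu)\le4\,\Gamma_n(\mu),\qquad R_{2m}(\nu)\le8R_m(\mu)\ \text{ for all }m\ge1.$$
The local minimax risk is
$$\mathcal R_n(\mu)=\inf_{\widehat\Sigma}\ \sup_{\nu\in\mathcal N_n(\mu)}\mathbb E_{\nu^{\otimes n}}\|\widehat\Sigma-\Sigma_\nu\|_1 ,$$
where $\widehat\Sigma$ is any trace-class estimator and may depend on $\mu$.

**Theorem 3.5.** *Under Assumption 1, for every $n$,*
$$\frac{r_n(\mu)}{16}-\frac1{4\sqrt n}\ \le\ \mathcal R_n(\mu)\ \le\ 40\,\Gamma_n(\mu),$$
*and the empirical operator achieves the upper bound. If $\theta>0$, there is $c>0$, depending only on $k$ and $\mu$, such that $\mathcal R_n(\mu)\ge c\,\Gamma_n(\mu)$ for all $n$.*

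**Corollary 3.6.** *Fix a Gaussian kernel on $\mathbb R^d$. For each $\alpha>1$ there are $\underline A,\bar A$ such that the minimax risk over all measures satisfying (P) has the order of the upper bound in Corollary 3.3. The same holds for (E), for each $\tau>0$ and suitable $\underline B,\bar B$.*

Both statements are proved in Appendix A.3.

## 4 Examples

Let $\mathcal D_j$ be the partition of $\mathbb R^d$ into the cubes $2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$, and set
$$S_j=\sum_{K\in\mathcal D_j}\min\big(\mu(K),\sqrt{\mu(K)/n}\big).$$
A Matérn kernel of smoothness $\beta>0$ has the form $k(x,y)=\int e^{\mathrm i\langle x-y,\omega\rangle}q(\omega)\,d\omega$. Here $q$ is an even probability density, and we only use that $q(\omega)\asymp(1+|\omega|)^{-d-2\beta}$.

**Theorem 4.1.** *The following bounds hold for every probability measure $\mu$ on $\mathbb R^d$ and every $n$, with $c,C>0$ depending only on the kernel.*

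(i) *For the Gaussian kernel and the $\ell_1$ Laplacian kernel $e^{-\|x-y\|_1/\sigma}$,*
$$c\,\theta S_0\le r_n(\mu)\le C S_0.$$

(ii) *For a Matérn kernel of smoothness $\beta$,*
$$c\,\theta\sum_{j\ge0}4^{-\beta j}S_j\le r_n(\mu)\le C\sum_{j\ge0}4^{-\beta j}S_j .$$

The proof is in Appendix A.4.

**Gaussian and $\ell_1$ Laplacian kernels.** These are the kernels used for $d_{KT}$ in the experiments of Castellanos et al. (2025). By monotone convergence, $r_n(\mu)=O(n^{-1/2})$ if and only if $\sum_{K\in\mathcal D_0}\sqrt{\mu(K)}<\infty$. This includes every compactly supported measure, in every dimension.

**Matérn kernels.** Suppose $\mu$ has a bounded density with bounded support. Then $S_j\asymp\min(1,\sqrt{2^{jd}/n})$: the upper bound follows from Cauchy–Schwarz and the lower bound from $\mu(K)\lesssim2^{-jd}$. Therefore
$$r_n(\mu)\asymp\begin{cases}n^{-1/2}&\text{if }d<4\beta,\\ n^{-1/2}\log n&\text{if }d=4\beta,\\ n^{-2\beta/d}&\text{if }d>4\beta.\end{cases}$$
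The Euclidean Laplacian kernel $e^{-|x-y|/\sigma}$ has $\beta=1/2$, so its rate is $n^{-1/d}$ for $d\ge3$. Replacing the $\ell_1$ norm by the Euclidean norm in the kernel thus brings back the curse of dimensionality.

## 5 Conclusion

The rate of the empirical kernel trace distance is the multiscale reconstruction error, and no estimator improves on it locally. This settles the questions of Castellanos et al. (2025) on the decay exponent and on minimax lower bounds for the density operator. Our numerical constants are not optimised. Exact limiting constants, for instance for Matérn kernels with $d\ge4\beta$, remain to be found.

## A PROOFS

We write $r_n$, $\Gamma_n$ and $R_m$ when the measure is $\mu$.

### A.1 Convergence rate (proof of Theorem 3.1)

#### A.1.1 Upper bound

Fix $\eta>0$ and $j_0\in\mathbb Z$. Since $F_n$ is nonincreasing, $\sum_j2^jF_n(2^j)\le2\Gamma_n$. We can therefore choose subspaces $V_j$ of dimension $d_j$, for $j\ge j_0$, such that
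$$\sum_{j\ge j_0}2^j\Big(\frac{d_j}n+\mathbb E\,h(T_{V_j}/2^j)\Big)\le2\Gamma_n+\eta.\tag{2}$$
In particular $d_j=0$ for large $j$.

Let $Q_j$ be the projector onto $(\sum_{i\ge j}V_i)^\perp$. These projectors increase with $j$ and eventually equal $I$, and $P_j=Q_{j+1}-Q_j$ has rank at most $d_j$. Put $T_j=\|Q_j\varphi\|^2\le T_{V_j}$ and $b_j=\mathbb E\,h(T_j/2^j)$.

Let $\ell=\ell(x)$ be the smallest integer $\ell\ge j_0$ such that $T_j(x)\le2^j$ for all $j>\ell$. Telescoping gives
$$\rho=Q_\ell\rho Q_\ell+\sum_{j\ge j_0}D_j,\qquad D_j=\mathbf 1_{\{\ell\le j\}}\big(Q_{j+1}\rho Q_{j+1}-Q_j\rho Q_j\big).$$

*The remainder.* We have $T_\ell\le T_{\ell+1}\le2^{\ell+1}$. If $\ell>j_0$, minimality gives $T_\ell>2^\ell$, so $h(T_\ell/2^\ell)=1$. Hence
$$\mathbb E\Big\|\int Q_\ell\rho Q_\ell\,d(\mu_n-\mu)\Big\|_1\le2\,\mathbb E\,T_\ell\le2^{j_0+2}+4\sum_{j\ge j_0}2^jb_j.$$

*The increments.* Since $D_j=\mathbf 1_{\{\ell\le j\}}(P_j\rho Q_{j+1}+Q_j\rho P_j)$, the operator $\int D_j\,d(\mu_n-\mu)$ has rank at most $2d_j$. Also
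$$\|D_j\|_2^2=\mathbf 1_{\{\ell\le j\}}(T_{j+1}^2-T_j^2)\le4^{j+1}h(T_{j+1}/2^{j+1}).$$
Using $\|A\|_1\le\sqrt{\operatorname{rank}A}\,\|A\|_2$ and independence, we get
$$\mathbb E\Big\|\int D_j\,d(\mu_n-\mu)\Big\|_1\le2^{j+1}\sqrt{\frac{2d_jb_{j+1}}n}\le\frac{2^jd_j}n+2^{j+1}b_{j+1}.$$

Summing and applying (2) gives $r_n\le5(2\Gamma_n+\eta)+2^{j_0+2}$. Let $\eta\to0$ and $j_0\to-\infty$. ∎

#### A.1.2 Lower bound

A *test field* is a measurable map $u$ from $\mathcal X$ to the self-adjoint operators on a fixed finite-dimensional subspace of $\mathcal H$, extended by zero, such that
$$\|u(x)\|_\infty\le1\ \text{ for all }x,\qquad\mathbb E\,u^2\preceq I/n.$$
For an integrable map $\xi$ with self-adjoint trace-class values, let $G(\xi)=\sup_u\mathbb E\operatorname{Tr}(u\xi)$, the supremum being over all test fields. It is at most $\mathbb E\|\xi\|_1$.

The next proof uses a unitary form of the classical Riesz product. The error is absorbed as in the iteration argument of Haagerup and Musat (2007).

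**Lemma A.1.** $r_n\ge\frac3{16}\,G(\rho-\Sigma)$.

*Proof.* Put $\xi=\rho-\Sigma$ and $Z=\frac1n\sum_j\varepsilon_j\xi(X_j)$, with independent uniform signs $\varepsilon_j$. As $\xi$ is centred, symmetrisation gives $\mathbb E\|Z\|_1\le2r_n$.

Fix a test field $u$. If $A,B$ are contractions on $\mathcal H$, then $u'=\frac12(AuB+B^*uA^*)$ is also a test field. Indeed $\|u'\|_\infty\le1$, and Minkowski's inequality gives $(\mathbb E\|u'v\|^2)^{1/2}\le\|v\|/\sqrt n$ for every $v\in\mathcal H$. Moreover $\operatorname{Tr}(u'\xi)=\operatorname{Tr}(AuB\xi)$, because $\mathcal H$ is real. By homogeneity, for all bounded $A,B$,
$$|\mathbb E\operatorname{Tr}(AuB\xi)|\le\|A\|_\infty\|B\|_\infty\,G(\xi).\tag{3}$$

On the complexification of $\mathcal H$, the operators
$$U_j=\big(I-\tfrac14u(X_j)^2\big)^{1/2}+\tfrac{\mathrm i}2\,\varepsilon_ju(X_j)$$
are independent and unitary. Their common mean $M=\mathbb E(I-u^2/4)^{1/2}$ is a real contraction. Since $1-\sqrt{1-t}\le t$ on $[0,1]$, we have $0\preceq I-M\preceq I/(4n)$. Thus $\|M^a-I\|_\infty\le a/(4n)$ for every integer $a\ge0$.

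Let $U=U_1\cdots U_n$. By independence,
$$\mathbb E\operatorname{Tr}\big(U\varepsilon_j\xi(X_j)\big)=\tfrac{\mathrm i}2\,\mathbb E\operatorname{Tr}\big(M^{j-1}uM^{n-j}\xi\big).$$
Now write
$$M^{j-1}uM^{n-j}=u+(M^{j-1}-I)\,u\,M^{n-j}+u\,(M^{n-j}-I).$$
By (3), the last two terms change the expected trace by at most $G(\xi)/4$ in total. Averaging over $j$,
$$\mathbb E\|Z\|_1\ge\operatorname{Im}\mathbb E\operatorname{Tr}(UZ)\ge\tfrac12\big(\mathbb E\operatorname{Tr}(u\xi)-\tfrac14G(\xi)\big).$$
Taking the supremum over $u$ gives $\mathbb E\|Z\|_1\ge\frac38G(\xi)$. ∎

From now on $G=G(\rho)=\sup_u\mathbb E\langle\varphi,u\varphi\rangle$. Every test field satisfies $\|\mathbb Eu\|_\infty\le n^{-1/2}$, so
$$G\le G(\rho-\Sigma)+n^{-1/2}\operatorname{Tr}\Sigma.\tag{4}$$
Under Assumption 1, $n^{-1/2}\Pi\rho\Pi$ is a test field for every finite-rank projector $\Pi$. Letting $\Pi$ increase to $I$ gives $G(\rho-\Sigma)\ge\theta/\sqrt n$. Then (4) yields $\theta G\le2G(\rho-\Sigma)$, and Lemma A.1 gives
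$$r_n\ge\frac{3\theta}{32}\,G.\tag{5}$$

**Lemma A.2.** $\Gamma_n\le56\,G$.

*Proof.* Fix a finite-dimensional subspace $\mathcal E\subset\mathcal H$. Let $\mathcal C$ be the set of measurable maps from $\mathcal X$ to the self-adjoint contractions on $\mathcal E$.

*Step 1: a multiplier.* For $A\succeq0$ on $\mathcal E$, set
$$\Psi(A)=\sup\{\mathbb E\langle\varphi,u\varphi\rangle:\ u\in\mathcal C,\ \mathbb Eu^2\preceq A\}.$$
This function is finite and nondecreasing. It is concave because the square is operator convex. It therefore has a supergradient $W\succeq0$ at the interior point $I/n$. Since $\Psi(I/n)\le G$, the supergradient inequality at $A=\mathbb Eu^2$ gives
$$\frac{\operatorname{Tr}W}n+\mathbb E\big[\langle\varphi,u\varphi\rangle-\operatorname{Tr}(Wu^2)\big]\le G\qquad\text{for all }u\in\mathcal C.\tag{6}$$

*Step 2: a choice of $u$.* For $j\in\mathbb Z$, let $P_j$ be the spectral projector of $W$ for $(2^{j-1},2^j]$. Let $P_{-\infty}$ be the projector onto the kernel of $W$ in $\mathcal E$, with the convention $2^{-\infty}=0$. Put $t_j=\|P_j\varphi\|^2$, and for each $x$ omit the indices with $t_j(x)=0$.

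Call $j$ *heavy* if $t_j>2^j$ and *light* otherwise. Define the following functions of $x$:
$$a=\sum_{j\text{ heavy}}t_j,\qquad b=\sum_{j\text{ light}}2^{-j}t_j^2,\qquad u=\frac12\sum_j\frac{P_j\rho P_j}{\max(t_j,2^j)}.$$
The summands of $u$ act on orthogonal subspaces, so $u\in\mathcal C$. We have $\langle\varphi,u\varphi\rangle=\frac12(a+b)$ and
$$\operatorname{Tr}(Wu^2)\le\frac14\sum_j\frac{2^jt_j^2}{\max(t_j,2^j)^2}\le\frac{a+b}4.$$
So (6) implies
$$\frac{\operatorname{Tr}W}n+\frac14\,\mathbb E(a+b)\le G.\tag{7}$$

*Step 3: a choice of subspaces.* Let $V_s$ be spanned by the eigenvectors of $W$ with eigenvalue larger than $s$. Then $\int_0^\infty\dim V_s\,ds=\operatorname{Tr}W$, and
$$T_{V_s}\le T_{\mathcal E}+a+L(s),\qquad L(s)=\sum_{j\text{ light}}t_j\,\mathbf 1_{\{s>2^{j-1}\}}.$$
With $y_j=2^{-j/2}t_j$, and since $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$,
$$\int_0^\infty\frac{L(s)^2}{s^2}\,ds=2\sum_{i,j\text{ light}}\frac{t_it_j}{2^{\max(i,j)}}=2\sum_{i,j\text{ light}}2^{-|i-j|/2}y_iy_j\le12\,b.$$
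The function $\min(1,\cdot)$ is subadditive. Minkowski's inequality in $L^2(ds)$ and (1) therefore give
$$\int_0^\infty h(T_{V_s}/s)\,ds\le\Big(\sqrt{2(T_{\mathcal E}+a)}+\sqrt{12\,b}\Big)^2\le14\,(T_{\mathcal E}+a+b).$$
Using $V_s$ in the definition of $F_n(s)$ and applying (7), we obtain $\Gamma_n\le56\,G+14\,\mathbb E\,T_{\mathcal E}$. The last term is arbitrarily small for a suitable $\mathcal E$. ∎

Lemmas A.1 and A.2 with (4) give the first lower bound of Theorem 3.1. Lemma A.2 with (5) gives the second. Under Assumption 1, changing one observation changes $\|\Delta\|_1$ by at most $2/n$, so the deviation bound is McDiarmid's inequality. ∎

### A.2 Rates from the spectrum (proofs of subsection 3.2)

**Lemma A.3.** *Let $w_0,w_1,\ldots\ge0$, let $N>0$ be real, and put $f_N(s)=\min_{m\ge0}\{m/N+h(w_m/s)\}$. Then*
$$\int_0^\infty f_N(s)\,ds\le\min\Big\{2w_0,\ \frac4{\sqrt N}\sum_{m=1}^{\lceil N\rceil}\frac{w_{m-1}}{\sqrt m}\Big\}.$$

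*Proof.* We have $f_N(s)\le h(w_0/s)\le1$, and (1) gives the first bound. The same inequality shows that $\{f_N>t\}$ has length at most $w_0/\sqrt t$.

If $s\ge w_{m-1}\sqrt{N/m}$, then $f_N(s)\le(2m-1)/N$. So for $t\ge(2m-1)/N$, the set $\{f_N>t\}$ has length at most $w_{m-1}\sqrt{N/m}$.

Integrate the first length bound over $t\in[0,1/N]$, and the second over $[(2m-1)/N,(2m+1)/N]$ for $1\le m\le\lceil N\rceil$. These intervals cover $[0,1]$, which gives the result. ∎

**Proof of Theorem 3.2.** *Upper bound in (i).* Since $\rho^2=\rho$,
$$\mathbb E\|\Delta e_i\|^2\le\tfrac1n\,\mathbb E\|\rho e_i\|^2=\lambda_i/n.\tag{8}$$
Let $P$ project onto the span of the $e_i$ with $\lambda_i>1/n$, and let $Q=I-P$. From $\Delta=\Delta P+P\Delta Q+Q\Delta Q$ we get
$$\|\Delta\|_1\le2\|\Delta P\|_1+\|Q\Delta Q\|_1\le2\sum_{\lambda_i>1/n}\|\Delta e_i\|+\operatorname{Tr}\big(Q(\Sigma_n+\Sigma)\big).$$
By (8), the expectation is at most $2\overline\Lambda_n$.

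*Lower bound in (i).* For $m\ge0$, let $B_m=\{i:2^m\le i<2^{m+1}\}$. Whenever $\lambda_{2^{m+1}}>0$, set
$$\psi_m=\sum_{i\in B_m}\lambda_i^{-1/2}\langle e_i,\varphi\rangle\,e_i,\qquad u_m=\frac{\psi_m\psi_m^*}{\|\psi_m\|\max(\|\psi_m\|,\sqrt n)},$$
with $u_m=0$ where $\psi_m=0$. Then $\|u_m\|_\infty\le1$ and $u_m^2\preceq\psi_m\psi_m^*/n$. The operator $\mathbb E\,\psi_m\psi_m^*$ is the projector onto the span of $(e_i)_{i\in B_m}$. These spans are orthogonal, so every finite sum of the $u_m$ is a test field.

We have $\langle\varphi,\psi_m\rangle\ge\lambda_{2^{m+1}}^{1/2}\|\psi_m\|^2$. Since $\mathbb E\|\psi_m\|^2=2^m$, the event $\{\|\psi_m\|^2\ge2^{m-1}\}$ contributes at least $2^{m-1}$ to this mean. Hence
$$\mathbb E\langle\varphi,u_m\varphi\rangle\ge\lambda_{2^{m+1}}\,\mathbb E\Big[\|\psi_m\|^2\min\Big(1,\frac{\|\psi_m\|}{\sqrt n}\Big)\Big]\ge\lambda_{2^{m+1}}\,2^{m-1}\min\Big(1,\sqrt{\frac{2^{m-1}}n}\Big).$$
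The terms of $\underline\Lambda_n$ with $i\in B_{m+1}$ sum to at most $8\sqrt2$ times the right-hand side. The term $i=1$ is at most $G$, as the constant field $n^{-1/2}e_1e_1^*$ shows. Thus $\underline\Lambda_n\le13\,G$, and (5) gives the claim.

*(ii).* Let $V$ be the span of $e_1,\dots,e_m$. Almost surely $T_V=\sum_{i>m}e_i^2$, so $\|T_V\|_{L^2(\mu)}\le\kappa R_m$ and $\mathbb E\,h(T_V/s)\le h(\kappa R_m/s)$. Lemma A.3 gives
$$\Gamma_n\le\frac{4\kappa}{\sqrt n}\sum_{m=1}^n\frac{R_{m-1}}{\sqrt m}=\frac{4\kappa}{\sqrt n}\sum_i\lambda_i\sum_{m\le\min(i,n)}m^{-1/2}\le8\kappa\,\underline\Lambda_n.$$
Now apply Theorem 3.1.

*(iii).* For the first pair, let $\mu$ be uniform on $\{-1,1\}^{\mathbb N}$. Enumerate all Walsh characters as $(\chi_i)$, and put $k(x,y)=\sum_i\lambda_i\chi_i(x)\chi_i(y)$. This kernel is strictly positive definite because the characters span a dense subspace of the continuous functions. Here $e_i=\sqrt{\lambda_i}\,\chi_i$, so (ii) holds with $\kappa=1$.

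For the second pair, take $\mathcal X=\mathbb N$, $k(x,y)=\mathbf 1_{\{x=y\}}$ and $\mu(\{i\})=\lambda_i$. The test fields $u(i)=\mathbf 1_{\{i\le N\}}\min(1,(n\lambda_i)^{-1/2})\,e_ie_i^*$ give $G\ge\overline\Lambda_n$ as $N\to\infty$. Apply (5). ∎

**Proof of Corollary 3.3.** Under (P),
$$\overline\Lambda_n\asymp n^{-1/2}\sum_{i\le n^{1/\alpha}}i^{-\alpha/2}+n^{-1+1/\alpha},\qquad\underline\Lambda_n\asymp n^{-1/2}\sum_{i\le n}i^{1/2-\alpha}+n^{1-\alpha}.$$
Under (E), both quantities have order $n^{-1/2}$. Apply parts (i) and (iii) of Theorem 3.2. ∎

**Proof of Proposition 3.4.** Complete $(e_i)$ to an orthonormal eigenbasis of $\Sigma$. Since the trace norm dominates the trace,
$$d_{KBW}(\mu,\mu_n)^2\le\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_2^2=\sum_i\big\langle e_i,(\Sigma_n^{1/2}-\sqrt{\lambda_i}\,I)^2e_i\big\rangle.$$
For $t\ge0$, the number $(\sqrt t-\sqrt\lambda)^2$ is at most $t+\lambda$, and at most $(t-\lambda)^2/\lambda$ when $\lambda>0$. Apply these inequalities to $\Sigma_n$ by functional calculus. The first bounds the mean of the $i$-th term by $2\lambda_i$. The second, with (8), bounds it by $1/n$. The resulting sum is $O(n^{-1+1/\alpha})$ under (P) and $O(\log n/n)$ under (E). ∎

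### A.3 Minimax optimality (proofs of subsection 3.3)

**Proof of Theorem 3.5.** The upper bound follows from Theorem 3.1. For the lower bound we use the standard device of a prior with unobserved atoms. Draw $Y_1,\dots,Y_{2n}$ independently from $\mu$, and set
$$\nu=\frac12\,\mu+\frac1{4n}\sum_{j=1}^{2n}\delta_{Y_j}.$$

*Step 1: $\nu\in\mathcal N_n(\mu)$ with probability at least $1/2$.* Clearly $\nu\ge\mu/2$, and the supports agree almost surely. The quantity $F_n(s)$ is an infimum of affine functions of the measure, so $\mathbb E\,\Gamma_n(\nu)\le\Gamma_n(\mu)$. By Markov's inequality, the condition on $\Gamma_n$ fails with probability at most $1/4$.

Fix $m\ge1$ and a subspace $V$ attaining $R_m$. If $R_m=0$, then $R_{2m}(\nu)=0$ almost surely. Otherwise put
$$Z_j=\min\Big(1,\frac{m\,T_V(Y_j)}{30\,nR_m}\Big).$$
These variables are independent and lie in $[0,1]$, and their sum has mean at most $m/15$. Chernoff's bound gives $\mathbb P(\sum_jZ_j\ge m)\le(e/15)^m$.

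Outside this event, fewer than $m$ indices have $Z_j=1$. Adding their feature vectors to $V$ shows that
$$R_{2m}(\nu)\le\frac{R_m}2+\frac1{4n}\sum_{j:\,Z_j<1}T_V(Y_j)\le\frac{R_m}2+\frac{15R_m}2=8R_m.$$
Since $\sum_{m\ge1}(e/15)^m<1/4$, the claim follows.

*Step 2: the unobserved atoms.* Generate the sample from $\nu$ through $n$ independent labels. Each label points to $Y_j$ with probability $1/(4n)$, or to a fresh draw from $\mu$ with probability $1/2$. Let $J$ consist of the first $n$ indices to which no label points. Let $\mathcal G$ be generated by the labels, the fresh draws and $(Y_j)_{j\notin J}$.

The estimator is $\mathcal G$-measurable. Given $\mathcal G$, the $(Y_j)_{j\in J}$ are independent with law $\mu$. The loss is therefore $D=\|B-\Delta'/4\|_1$, where $B$ is $\mathcal G$-measurable and $\Delta'$ is a copy of $\Delta$ independent of $\mathcal G$.

Jensen's inequality and the triangle inequality give
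$$\mathbb E[D\mid\mathcal G]\ge\max\big(\|B\|_1,\ r_n/4-\|B\|_1\big)\ge r_n/8.$$
Changing one $Y_j$ with $j\in J$ changes $D$ by at most $1/(2n)$. The Efron–Stein inequality then gives $\operatorname{Var}(D\mid\mathcal G)\le1/(16n)$. Consequently,
$$\mathbb E\big[D\,\mathbf 1_{\{\nu\in\mathcal N_n(\mu)\}}\big]\ge\frac{r_n}{16}-\mathbb E\big|D-\mathbb E[D\mid\mathcal G]\big|\ge\frac{r_n}{16}-\frac1{4\sqrt n}.$$
The left-hand side is at most the maximal risk of the estimator over $\mathcal N_n(\mu)$.

*Step 3: removing the additive term.* Suppose $\theta>0$. By polarisation and separability, there is a unit vector $v$ such that $g=\langle v,(\rho-\Sigma)v\rangle$ has $\gamma=\mathbb Eg^2>0$. Note that $|g|\le1$ and $\mathbb Eg=0$.

The probability measure $\nu_1=(1+g/(2\sqrt n))\,\mu$ lies between $\mu/2$ and $3\mu/2$, so it belongs to $\mathcal N_n(\mu)$, as does $\mu$. Testing against $vv^*$ gives $d_{KT}(\nu_1,\mu)\ge\gamma/(2\sqrt n)$. Also
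$$\mathrm{KL}(\nu_1^{\otimes n}\,|\,\mu^{\otimes n})\le n\,\chi^2(\nu_1\,|\,\mu)\le1/4,$$
so the total variation distance between the two sample laws is below $1/2$ by Pinsker's inequality. Le Cam's two-point bound yields $\mathcal R_n(\mu)\ge\gamma/(8\sqrt n)$.

With Step 2, this gives $r_n\le(16+32/\gamma)\,\mathcal R_n(\mu)$. Theorem 3.1 completes the proof. ∎

**Proof of Corollary 3.6.** The upper bounds are in Corollary 3.3. For the lower bounds, choose $z\in\mathbb R^d$ with $|z|>\sqrt d$ and $\sum_{i\in\mathbb Z\setminus\{0\}}k(0,iz)\le1/2$. Let $\mu=\sum_{i\ge1}p_i\delta_{iz}$, with $p_i$ proportional to $i^{-\alpha}$ or to $e^{-\tau i}$.

The Gram matrix of the atoms lies between $I/2$ and $3I/2$, so $p_i/2\le\lambda_i\le3p_i/2$. The atoms lie in distinct unit cubes. Theorem 4.1(i), proved independently below, then gives $r_n\asymp\overline\Lambda_n$.

In the polynomial case, every $\nu\in\mathcal N_n(\mu)$ satisfies
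$$\lambda_i(\Sigma_\nu)\ge\lambda_i/2,\qquad\lambda_{3m}(\Sigma_\nu)\le R_{2m}(\nu)/m\le8R_m/m\lesssim m^{-\alpha}.$$
So (P) holds on $\mathcal N_n(\mu)$ with constants independent of $n$, and Theorem 3.5 applies. In the exponential case, the two measures of Step 3 satisfy (E) with constants independent of $n$, and they give the lower bound $n^{-1/2}$. ∎

### A.4 Examples (proof of Theorem 4.1)

The constants $c,C$ depend only on the kernel and may change from line to line.

**Upper bound in (i).** We use Smolyak's sparse tensor construction. Both kernels are $d$-fold tensor products of a kernel $k_1$ on $\mathbb R$ with $1-k_1(t,t')\le C|t-t'|$. Let $\varphi_1$ be its feature map. Let $\Pi_j$ project onto the span of $\{\varphi_1(i2^{-j}):0\le i<2^j\}$, and set $\Pi_{-1}=0$.

For $t\in[0,1)$ we have $\|(I-\Pi_j)\varphi_1(t)\|^2\le C2^{-j}$. So $\varphi_1(t)$ is the orthogonal sum of the vectors $(\Pi_j-\Pi_{j-1})\varphi_1(t)$, whose squared norms are at most $C2^{-j}$. Let $V$ be the range of
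$$\sum_{j_1+\dots+j_d\le J}\ \bigotimes_{a=1}^d(\Pi_{j_a}-\Pi_{j_a-1}).$$
Then $\dim V\le(J+1)^d2^J$, and $T_V\le C(J+1)^d2^{-J}$ on $[0,1)^d$. By translation invariance, for every $K\in\mathcal D_0$ and $m\ge0$ there is a subspace of dimension at most $m$ whose error on $K$ is at most $w_m=C(m+1)^{-3/4}$.

At scale $s$, choose for each $K$ the integer $m_K$ minimising $m/n+\mu(K)h(w_m/s)$, and add up the corresponding subspaces. The sum is finite-dimensional because $m_K\le n\mu(K)$. This gives
$$F_n(s)\le\sum_{K:\,\mu(K)>0}\mu(K)\,f_{n\mu(K)}(s).$$
Since $\sum_mw_{m-1}/\sqrt m<\infty$, Lemma A.3 yields $\Gamma_n\le CS_0$. Apply Theorem 3.1.

**Upper bound in (ii).** Identify $\mathcal H$ with the real Hilbert space of functions $f\in L^2(q)$ such that $f(-\omega)=\overline{f(\omega)}$. Then $\varphi(x)=e^{\mathrm i\langle x,\cdot\rangle}$. Fix an integer $p>\beta$.

For $K\in\mathcal D_j$ with corner $x_K$, put $\epsilon_K=4^{-\beta j}$. Let $V_K$ be spanned by the functions $(\mathrm i\omega)^{\mathbf a}e^{\mathrm i\langle x_K,\omega\rangle}\mathbf 1_{\{|\omega|\le2^j\}}$, over multi-indices with $|\mathbf a|<p$. Then $\dim V_K\le C$. For $x\in K$, Taylor's formula for $e^{\mathrm i\langle x-x_K,\omega\rangle}$ gives
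$$T_{V_K}(x)\le\int_{|\omega|\le2^j}\big(\sqrt d\,2^{-j}|\omega|\big)^{2p}q(\omega)\,d\omega+\int_{|\omega|>2^j}q(\omega)\,d\omega\le C\epsilon_K.$$

Fix $s$. Call a cube $K\in\bigcup_{j\ge0}\mathcal D_j$ *active* if $\mu(K)h(\epsilon_K/s)>1/n$. There are finitely many active cubes, and the parent of an active cube of positive level is active. Let $V$ be the sum of the $V_K$ over active cubes.

The maximal inactive cubes partition $\mathbb R^d$. On such a cube $K$ we have $T_V\le C\epsilon_K$, because either its parent is active or $\epsilon_K=1$. By (1),
$$F_n(s)\le C\sum_K\min\big\{1/n,\ \mu(K)h(\epsilon_K/s)\big\}.$$
The integral over $s$ of the term indexed by $K$ is at most $2\epsilon_K\mu(K)$. It is also at most
$$\int_0^\infty\min\{1/n,\ \mu(K)\epsilon_K^2/s^2\}\,ds=2\epsilon_K\sqrt{\mu(K)/n}.$$
Hence $\Gamma_n\le C\sum_j4^{-\beta j}S_j$. Apply Theorem 3.1.

**Lower bounds.** We treat the Matérn case first. We now view $\mathcal H$ as a space of functions on $\mathbb R^d$, where $\|f\|_{\mathcal H}^2$ is a constant multiple of $\int|\hat f|^2/q$.

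Let $\zeta\ge0$ be a nonzero, smooth, even function supported in $\{1/2<\sqrt d\,|\omega|<1\}$. The function $g(x)=\int\zeta(\omega)\cos\langle x,\omega\rangle\,d\omega$ is a Schwartz function, and $g\ge c$ on $[0,1]^d$. For $K=2^{-j}(z+[0,1)^d)$, set
$$g_K(x)=2^{-\beta j}g(2^jx-z).$$

Functions from different levels $j$ have Fourier transforms supported in disjoint annuli, so they are orthogonal in $\mathcal H$. On the annulus of level $j$ we have $1/q\le C2^{j(d+2\beta)}$. For finitely supported coefficients $(c_K)$, a change of variables therefore gives
$$\Big\|\sum_{K\in\mathcal D_j}c_Kg_K\Big\|_{\mathcal H}^2\le C\,\Big\|\sum_{K\in\mathcal D_j}c_K\,g(\cdot-z_K)\Big\|_{L^2(\mathbb R^d)}^2\le B\sum_{K\in\mathcal D_j}c_K^2 .$$
Here $z_K$ is the index of $K$, and $B=C\sum_{z\in\mathbb Z^d}|\langle g,g(\cdot-z)\rangle_{L^2}|$ is finite and independent of $j$. With orthogonality across levels, this shows that $\|g_K\|_{\mathcal H}^2\le B$ and $\sum_Kg_Kg_K^*\preceq BI$, where the sum runs over all levels.

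Let $a_K=\min(1,(n\mu(K))^{-1/2})$. For a finite family $\mathcal K$ of cubes of positive mass, define
$$u(x)=B^{-1}\sum_{K\in\mathcal K:\ x\in K}a_K\,g_Kg_K^*.$$
Then $0\preceq u\preceq I$. The cubes containing a given point belong to different levels, so
$$\mathbb Eu^2=B^{-2}\sum_{K\in\mathcal K}\mu(K)\,a_K^2\,\|g_K\|_{\mathcal H}^2\,g_Kg_K^*\preceq I/n.$$
Thus $u$ is a test field, and
$$G\ge B^{-1}\sum_{K\in\mathcal K}a_K\int_Kg_K^2\,d\mu\ge c\sum_{K\in\mathcal K}\epsilon_K\min\big(\mu(K),\sqrt{\mu(K)/n}\big).$$
Letting $\mathcal K$ exhaust the cubes of positive mass and applying (5) proves the lower bound in (ii).

The kernels in (i) have continuous positive spectral densities, so $1/q$ is bounded on the support of $\zeta$. The same argument, restricted to level $j=0$, gives $G\ge cS_0$. Applying (5) finishes the proof. ∎
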